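\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Hn}{\mathcal H_n}
\newcommand{\bP}{\mathbf P}
\newcommand{\bE}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Phase selection in ERGMs]{Phase selection in vertex-stable exponential random graph models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider dense exponential random graph models, directed or undirected, with arbitrary subgraph statistics and coefficients of either sign. The variational problem for the free energy can have many maximizers, and it does not say which of them a large graph resembles. We assume vertex stability: at every maximizer, the optimization problem of a single vertex has only nondegenerate maxima. We then prove that the order $n$ term of the logarithm of the normalization constant is given by a second, explicit variational problem on the set of maximizers, and that the graph satisfies the corresponding large deviation principle at speed $n$. If instead a positive fraction of the vertices of some maximizer are degenerate, the correction is at least of order $n\log n$. As an application, we exhibit a three-parameter model whose typical graph jumps from two communities to a nearly bipartite graph across a surface on which the free energy is analytic.
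\end{abstract}

\maketitle

\section{Introduction}

An exponential random graph model (ERGM) weights each graph on $n$ vertices by the exponential of a linear combination of subgraph counts. Using the large deviation principle of Chatterjee and Varadhan \cite{CV}, Chatterjee and Diaconis \cite{CD} showed that the free energy of a dense ERGM is the maximum of a functional on graph limits, and that a typical graph is close to the set of maximizers. Mele \cite{Mele} treated directed graphs. If there are several maximizers, as on a phase transition curve, this theory leaves the typical graph undetermined.

Aristoff and Zhu \cite{AZ} analyzed the transition curve of the directed model with edges and outward stars. There, each vertex can take either of two out-degree densities $x_1,x_2$, and every mixture of the two kinds of vertices is a maximizer. They found that the model picks one mixture, with weights
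\begin{equation}\label{AZ}
\alpha_a\propto\big(x_a(1-x_a)|\ell''(x_a)|\big)^{-1/2},
\end{equation}
where $\ell$ is the scalar function maximized at $x_1$ and $x_2$. Their calculation uses the independence of the rows of the adjacency matrix. They posed the extension to general directed and undirected ERGMs as an open problem.

For general ERGMs, nonlinear large deviations \cite{CDe,Eldan,Augeri} give the logarithm of the normalization constant with a power-saving error, but this error is much larger than $n$. Finer results concern models whose maximizers are constant. Mukherjee and Xu \cite{MX} solved the two-star model. Bianchi, Collet and Magnanini \cite{BCM} and Winstein \cite{Win} proved limit theorems and discussed the weights of coexisting phases. Ding and Fang \cite{DF} proposed that two-stars and triangles carry the second order behavior in the subcritical region. Most recently, Liu, Shao, Shi and Xu \cite{LSSX} and Miao and Zhao \cite{MZ} found the critical fluctuations of undirected models with nonnegative interactions and a unique maximizer. The finite-size correction in \cite[(2.9)]{MZ} is, up to normalization, the one-block undirected case of the functional $\Xi$ below.

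We show that \eqref{AZ} is an instance of a general principle. Under a nondegeneracy condition on single vertices, a dense ERGM chooses among the maximizers by maximizing a second explicit functional. The interactions may have either sign. The maximizers may be nonconstant and may form continuous families, and we assume nothing about the Hessian of the variational problem in collective directions.

Our results have two limitations. The precision is $o(n)$, so exact ties in the second functional are not resolved, and we do not obtain the variance asymptotics found in \cite{AZ} for the star model. Also, when the nondegeneracy condition fails we prove only a lower bound.

\subsection{The model}

Let $S$ be a finite set with an involution $s\mapsto\bar s$. A \emph{configuration} on $[n]$ is an array $X=(X_{ij})_{i\ne j}$ in $S$ with $X_{ji}=\overline{X_{ij}}$. Undirected graphs correspond to $S=\{0,1\}$ with the trivial involution, and directed graphs to $S=\{0,1\}^2$ with the exchange of coordinates. A pair $\{i,j\}$ is called a \emph{dyad}. Fix $m\ge3$ and a real function $\tau$ of configurations on $[m]$ that is invariant under relabeling. Put
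\[
\Hn(X)=\binom n2\binom nm^{-1}\sum_{I\subset[n],\,|I|=m}\tau(X|_I).
\]
Every linear combination of injective subgraph densities, multiplied by $\binom n2$, has this form.

Identify $S$ with the standard basis of $\R^S$. Extend the involution linearly, and extend $\tau$ to a multilinear function of vectors $w_{uv}\in\R^S$, $1\le u<v\le m$. Let $\mathcal P\subset\R^S$ be the probability simplex. A \emph{kernel} is a measurable $W:[0,1]^2\to\mathcal P$ with $W(y,x)=\overline{W(x,y)}$. The cut norm is $\cut U=\sup_{A,B}|\int_{A\times B}U|$. The cut distance $\delta_\square$ is the infimum of the cut norm of the difference over measure preserving rearrangements, and $\mathcal W$ is the space of kernels modulo distance zero. We view $n\times n$ arrays as step functions, so that a configuration, with its diagonal filled in by the uniform vector, is an element of $\mathcal W$.

For a continuous $F:\mathcal W\to\R$, the model is
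\begin{equation}\label{model}
\mathbb P_n(X)=Z_n^{-1}\exp\big(\Hn(X)+nF(X)\big).
\end{equation}
A uniform change of $o(n)$ in the exponent affects none of our results. The term $F$ therefore covers the other usual conventions. A homomorphism density differs from the injective density by $n^{-1}$ times a combination of densities, plus $O(n^{-2})$. If loops are allowed, as in \cite{AZ}, summing over them adds $\sum_i\log(1+e^{\varrho_i})+O(1)$ to the exponent, where $\varrho_i$ is a combination of densities rooted at $i$. By polynomial approximation this is again of the form $nF(X)+o(n)$.

\subsection{The free energy and best responses}

Let $h(p)=-\sum_sp(s)\log p(s)$. For a number $x\in[0,1]$, write $h(x)$ for the binary entropy. With $x_1,\dots,x_m$ independent and uniform on $[0,1]$, define
\[
T(W)=\mathbb E\,\tau\big((W(x_u,x_v))_{u<v}\big),\qquad \Phi(W)=T(W)+\iint h(W).
\]
The \emph{free energy} is $\psi=\max\Phi$, and $\mathcal M$ is the set of maximizers.

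A \emph{row} is a measurable $f:[0,1]\to\mathcal P$. It describes how one additional vertex is joined to a graph with limit $W$. Put
\[
r_W(f)=\frac m2\,\mathbb E\,\tau(w),\qquad \ell_W(f)=r_W(f)+\int h(f),
\]
where $w_{1v}=f(x_v)$, and $w_{uv}=W(x_u,x_v)$ for $1<u<v$. If $T$ is the density of a graph $H$, then up to a constant $r_W(f)$ is half the sum, over the vertices $v$ of $H$, of the density of $H$ with the row $f$ placed at $v$. The functional $\ell_W$ generalizes the function $\ell$ of \cite{AZ}, and is essentially the worth of Radin and Sadun \cite{RS}.

In the language of network formation \cite{Mele}, we call a global maximizer $f$ of $\ell_W$ a \emph{best response} to $W$. It is \emph{nondegenerate} if $\ell_W''(f)[\varphi,\varphi]<0$ for every nonzero $\varphi\in L^2([0,1];\R^S)$ whose coordinates sum to zero. Its \emph{nullity} is the dimension of the space of zero-sum $\varphi$ on which this form vanishes.

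The model is \emph{vertex-stable} if every best response to every maximizer of $\Phi$ is nondegenerate. This is an open condition on $\tau$ (Proposition \ref{br}), and it does not involve $F$.

\subsection{Phases and singularities}

Following Radin and Yin \cite{RY}, a phase of an ERGM is usually defined as a maximal connected region of parameters on which $\psi$ is analytic. We show that this definition can miss a first order transition in the structure of the graph. In Theorem \ref{hidden}, two maximizers are tied on an open set of parameters, and the order $n$ term changes its preference between them. Selection by lower order terms is familiar in physics as order by disorder \cite{Villain}.

We state the results in Section \ref{results} and the estimates behind them in Section \ref{estimates}. Section \ref{proofs} contains the proofs.

\section{Notation and results}\label{results}

A \emph{block structure} $(\alpha,p)$ consists of a probability vector $\alpha$ on a set of types $[k]$ and vectors $p_{ab}\in\mathcal P$ with $p_{ba}=\overline{p_{ab}}$. It defines a step kernel. Each step kernel has a \emph{reduced} block structure, unique up to permutation, in which all $\alpha_a>0$ and the rows $(p_{ab})_b$ are distinct.

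Give the vertices $1,\dots,j$ the types $a_1,\dots,a_j$, and give $j+1,\dots,m$ independent types with law $\alpha$. On each dyad not contained in $[j]$, place the vector $p_{ab}$ of its two types. The expectation of $\tau$ is then a multilinear form $\tau_{a_1\dots a_j}$ in the dyads within $[j]$. Define
\[
\Psi_{ab}=h(p_{ab})+\binom m2\tau_{ab}(p_{ab}),\qquad
J_{abc}(w_{12},w_{13},w_{23})=3\binom m3\tau_{abc}(w_{12},w_{13},w_{23}).
\]
Let $\Gamma(p)=\operatorname{diag}(p)-pp^{\mathsf T}$. Define symmetric matrices $\Sigma_a$ and $K_a$ on $(\R^S)^k$ by
\[
\Sigma_a=\bigoplus_b\alpha_b\Gamma(p_{ab}),\qquad
\ip y{K_ay'}=\sum_{b,c}J_{abc}\big(y(b),y'(c),p_{bc}\big).
\]
The matrix $K_a$ is the Hessian of $r_W$ at the row $(p_{ab})_b$, as a function of the integrals of the row over the blocks. If this row is a nondegenerate best response, then testing with $\varphi=\Gamma(p_{ab})y(b)$ on block $b$ gives
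\begin{equation}\label{stab}
\Sigma_a^{1/2}K_a\Sigma_a^{1/2}<I.
\end{equation}

Let $\xi,\xi',\xi''$ be independent states with laws $p_{ab},p_{ac},p_{bc}$, each centered at its mean. Set
\begin{align*}
V&=\frac1{12}\sum_{a,b,c}\alpha_a\alpha_b\alpha_c\,\mathbb E\big[J_{abc}(\xi,\xi',\xi'')^2\big],\\
\Lambda&=V-\frac12\sum_a\alpha_a\big[\log\det(I-\Sigma_aK_a)+\tr(\Sigma_aK_a)\big],\\
D&=\frac12\sum_{a,b}\alpha_a\alpha_b\Psi_{ab}-\frac12\sum_a\alpha_a\Psi_{aa}.
\end{align*}
For a step kernel $W$ whose reduced block structure satisfies \eqref{stab}, define
\begin{equation}\label{Xi}
\Xi(W)=-\sum_a\alpha_a\log\alpha_a+\Lambda+D.
\end{equation}
The first term counts the assignments of vertices to types. The term $\Lambda$ comes from fluctuations of degrees and triangles. The term $D$ corrects for the fact that a vertex does not interact with itself.

Our main result is the following.

\begin{theorem}\label{main}
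Suppose the model is vertex-stable. Then every maximizer is a step kernel, and for every continuous $F$,
\[
\log Z_n=\binom n2\psi+n\max_{W\in\mathcal M}\big(\Xi(W)+F(W)\big)+o(n).
\]
Under $\mathbb P_n$, the graph satisfies the large deviation principle in $\mathcal W$ at speed $n$. The rate function is $\max_{\mathcal M}(\Xi+F)-\Xi-F$ on $\mathcal M$, and $+\infty$ elsewhere. In particular, the cut distance from $X$ to the set of maximizers of $\Xi+F$ on $\mathcal M$ tends to zero in probability.
\end{theorem}

An expansion of this form is impossible when a maximizer has degenerate rows.

\begin{theorem}\label{degenerate}
Consider any model \eqref{model}. Let $W\in\mathcal M$, and let $\kappa$ be the average over $x$ of the nullity of the row $W(x,\cdot)$. Then there is a constant $C$ such that
\[
\log Z_n\ge\binom n2\psi+\frac\kappa4\,n\log n-Cn.
\]
\end{theorem}

Thus $n^{-1}(\log Z_n-\binom n2\psi)$ is given in the limit by Theorem \ref{main}, or tends to infinity, except in one case that we do not treat. In that case degenerate best responses exist, but no maximizer uses them on a set of positive measure.

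\begin{remark}
Let us recover \eqref{AZ}. Put $v(x)=\beta_1x+\beta_2x^q$ and $\ell=v+h$. In \cite{AZ} the exponent is the sum of $nv(x)$ over the out-degree densities $x$ of the vertices, loops included. This is \eqref{model} with $T$ the average of $2v(x)$ over vertices, and $F$ the average of
\[
\tfrac12x(1-x)v''(x)+v(x)-xv'(x)+\log(1+e^{v'(x)}).
\]
At a maximizer of $\ell$, the last three terms sum to $\max\ell$.

By subadditivity and concavity of entropy, the maximizers of $\Phi$ have independent arcs, with probabilities that depend only on the tail and maximize $\ell$. The function $r_W$ is $v(x)$ plus a linear function of the incoming arcs. So the model is vertex-stable except at its critical point. We have $V=D=0$, and the only possible nonzero eigenvalue of $\Sigma_aK_a$ is $x_a(1-x_a)v''(x_a)$. Hence, on the transition curve,
\[
\Xi+F=\max\ell-\sum_{a=1}^2\alpha_a\log\Big(\alpha_a\sqrt{x_a(1-x_a)|\ell''(x_a)|}\Big),
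\]
which is maximized by \eqref{AZ}. At the critical point $\kappa=1$, and the estimates in \cite[Section 3]{AZ} give $\log Z_n=\binom n2\psi+\frac14n\log n+O(n)$. So the constant $\frac14$ in Theorem \ref{degenerate} is optimal.
\end{remark}

Next we consider directed models with positive interactions. An \emph{oriented graph} has no loops and no pair of opposite arcs. Write $t(H,\cdot)$ for the density of $H$.

\begin{theorem}\label{ferro}
Consider a directed model with $T=2\sum_H\beta_Ht(H,\cdot)$, a finite sum over oriented graphs with $e(H)\ge1$ arcs, where $\beta_H>0$ whenever $e(H)\ge2$. Suppose that some $H$ has two arcs with different tails, and some $H$ has two arcs with different heads. Then the model is vertex-stable. Its maximizers are the directed Erd\H os--R\'enyi kernels whose density maximizes $\ell(x)=\sum_H\beta_Hx^{e(H)}+h(x)$.
\end{theorem}

For these models Theorem \ref{main} applies at all parameters, including transition curves and critical points. It also follows that, among oriented models with positive interactions, the mixing of phases inside one graph found in \cite{AZ} requires all the statistics to be outward stars, or all to be inward stars.

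Finally, let $P$ be the path with three edges. Consider undirected graphs with $F=0$ and
\begin{equation}\label{three}
\Hn(X)=\binom n2\big[\beta_1t(K_2,X)+\beta_2t(P,X)+\beta_3t(C_4,X)\big],
\end{equation}
where the densities are injective.

\begin{theorem}\label{hidden}
On a neighborhood of $\beta^0=(16,-32,16)$, the model \eqref{three} is vertex-stable and has the following properties.
\begin{itemize}
\item[(i)] The free energy is real analytic in $\beta$.
\item[(ii)] There are exactly two maximizers $W^+$ and $W^-$, each with two blocks of equal size. For analytic functions $p_+(\beta)>p_-(\beta)$, the kernel $W^\pm$ has edge density $p_\pm$ within blocks and $p_\mp$ between them.
\item[(iii)] The function
\[
\Delta(\beta)=\frac12\log\frac{1-p_+}{1-p_-}-\beta_2\Big(\frac{p_+-p_-}2\Big)^3
\]
vanishes at $\beta^0$ and has nonzero gradient. The graph converges in probability to $W^+$ if $\Delta>0$, and to $W^-$ if $\Delta<0$.
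\end{itemize}
\end{theorem}

At $\beta^0$ one has $p_+=1-p_-\approx0.9997$. Across the surface $\Delta=0$, the graph therefore changes from nearly two disjoint cliques to a nearly complete bipartite graph. The limits of the three statistics in \eqref{three} are analytic there, but the triangle density jumps by $(p_+-p_-)^3/4$.

\section{Key estimates}\label{estimates}

In this section $k$ is fixed. For each $n$ we are given a labeling $z:[n]\to[k]$ with proportions $\alpha^n$, and vectors $p^n_{ab}$ such that $(\alpha^n,p^n)$ is a block structure. We assume $(\alpha^n,p^n)\to(\alpha,p)$. The limit need not be reduced, and some $\alpha_a$ may vanish.

Write $p^n_z$ for the array $(p^n_{z_iz_j})$. Let $\bP$ be the law of independent dyads with these marginals. Put $\xi=X-p_z^n$, with zero diagonal, and
\[
d_i=\Big(\sum_{j:z_j=b}\xi_{ij}\Big)_{b\in[k]},\qquad
\mu_a=\sum_{i:z_i=a}d_i,\qquad Q=\frac1n\sum_i|d_i|^2 .
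\]
Norms $|\cdot|$ are Euclidean. Sums over $e$ run over dyads $ij$ with $i<j$.

The first estimate gives the mean-field value of a labeling.

\begin{proposition}\label{mf}
We have
\[
\Hn(p_z^n)+\sum_{i<j}h(p^n_{z_iz_j})=\binom n2\Phi(\alpha^n,p^n)+nD(\alpha^n,p^n)+O(1).
\]
\end{proposition}

Let $H$ be a simple graph on $[v]$ without isolated vertices. An \emph{$H$-monomial} is a sum
\[
M=n^{2-v}\sum_{i_1,\dots,i_v}\ \prod_{uw\in E(H)}\xi_{i_ui_w}(s_{uw})
\]
over distinct vertices with prescribed labels $z_{i_u}=a_u$, where the $s_{uw}\in S$ are fixed. Call $H$ and $M$ \emph{large} if $H$ has at least three edges, two of which are disjoint.

\begin{proposition}\label{mono}
Let $H$ be large or a triangle. For each $\lambda>0$ there are $\delta,C>0$ such that every $H$-monomial satisfies
\[
\bE\big[e^{\lambda|M|}\one\{\cut\xi\le\delta\}\big]\le
\begin{cases}C,&H\text{ large},\\ e^{Cn},&H\text{ a triangle}.\end{cases}
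\]
\end{proposition}

The last estimate takes the place of the one-dimensional Laplace method in \cite{AZ}. Let
\begin{align*}
R&=\Hn(X)-\Hn(p^n_z)-\sum_e\ip{\nabla_e\Hn(p_z^n)}{\xi_e},\\
E(\delta)&=\big\{\cut\xi\le\delta,\ \max_i|d_i|\le\delta n,\ |\mu|\le\delta n^{3/2}\big\}.
\end{align*}

\begin{proposition}\label{key}
Assume \eqref{stab} for every $a\in[k]$. Then for every sequence $\delta_n\to0$,
\[
\log\bE\big[e^R\one_{E(\delta_n)}\big]\le n\Lambda(\alpha,p)+o(n).
\]
If all $\alpha_a>0$ and $\delta_n\to0$ slowly enough, then equality holds.
\end{proposition}

\section{Proofs}\label{proofs}

For a step kernel with reduced structure $(\alpha,p)$, a \emph{$\delta$-labeling} of $X$ is a labeling $z$ with proportions within $\delta$ of $\alpha$ and $\cut{X-p_z}\le\delta$. We use four standard facts. For graphs they are in \cite[Chapters 8--10]{Lovasz} and \cite{CV}. The proofs are the same for any finite $S$, with the weak regularity lemma applied to all coordinates at once.
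\begin{itemize}
\item[(G1)] $\mathcal W$ is compact, $T$ is continuous, and $\iint h$ is upper semicontinuous.
\item[(G2)] Consider the integral of a product of factors bounded by $1$, one for each vertex and each edge of a simple graph. Its absolute value is at most $4$ times the cut norm of any edge factor. The four-cycle gives $\|U\|_{\rm op}^4\le4\cut U$ for real $U$ with $|U|\le1$.
\item[(G3)] If $W$ is a step kernel and $\delta_\square(X,W)=o(1)$ as $n\to\infty$, then $X$ has an $o(1)$-labeling.
\item[(G4)] A closed set $\mathcal C\subset\mathcal W$ contains at most $\exp\big(\binom n2\max_{\mathcal C}\iint h+o(n^2)\big)$ configurations on $[n]$.
\end{itemize}
We also need the near uniqueness of labelings.
\begin{itemize}
\item[(U)] Two $o(1)$-labelings of the same $X$ agree on all but $o(n)$ vertices, up to a permutation of types preserving $(\alpha,p)$.
\end{itemize}
To prove (U), pass to a subsequence on which the joint proportions $\pi_{aa'}$ of the two labelings converge. Then $p_{ab}=p_{a'b'}$ whenever $\pi_{aa'}\pi_{bb'}>0$. Since the rows of $p$ are distinct, $\pi$ is supported on the graph of a permutation, and this permutation preserves $\alpha$ and $p$.

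We begin with the properties of best responses.

\begin{proposition}\label{br}
{\rm(i)} Best responses exist, and their coordinates are bounded below by a positive constant depending only on $S$, $m$ and $\max|\tau|$. If $W\in\mathcal M$, almost every row of $W$ is a best response to $W$.

{\rm(ii)} Let $\tau_j\to\tau$ and $\cut{W_j-W}\to0$, and let $f_j$ be a best response to $W_j$ for $\tau_j$. Along a subsequence, $f_j$ converges in $L^2$ to a best response $f$ to $W$. If $f$ is nondegenerate, then so is $f_j$ for large $j$, and any other sequence of best responses $f_j'\to f$ eventually coincides with $f_j$.

{\rm(iii)} Vertex stability is open in $\tau$. In a vertex-stable model, every maximizer has finitely many best responses and is a step kernel.
\end{proposition}

\begin{proof}
(i) The set of rows is weakly compact in $L^2$. On it, the polynomial $r_W$ is weakly continuous and the concave function $\int h$ is weakly upper semicontinuous. So a best response $f$ exists. By concavity, $f$ also maximizes $\ip{\nabla r_W(f)}\cdot+\int h$. Hence
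\begin{equation}\label{EL}
\log f(y)=\nabla r_W(f)(y)+c(y)(1,\dots,1)
\end{equation}
for a scalar function $c$. The lower bound follows because $\nabla r_W$ is bounded.

Replace the rows and columns of $W$ indexed by a set $B$ with $f$ and $\bar f$, leaving $B\times B$ unchanged. This changes $\Phi$ by
\[
2\int_B\big[\ell_W(f)-\ell_W(W(x,\cdot))\big]dx+O(|B|^2).
\]
If the integrand exceeded some $\eta>0$ on a set of positive measure, a small subset $B$ of it would increase $\Phi$.

(ii) By (G2), $r_{W_j}\to r_W$ uniformly. So any weak limit $f$ of the $f_j$ is a best response, and $\int h(f_j)\to\int h(f)$. Strong concavity of $h$, applied to $(f_j+f)/2$, gives convergence in $L^2$.

We have
\[
\ell_W''(f)[\varphi,\varphi]=\ip\varphi{A_{W,f}\varphi}-\int\sum_s\frac{\varphi_s^2}{f_s},
\]
where $A_{W,f}$ is an integral operator with bounded kernel. Suppose one of the last two assertions of (ii) fails. Then there are rows $\tilde f_j\to f$ and zero-sum unit vectors $\varphi_j$ with $\ell''_{W_j}(\tilde f_j)[\varphi_j,\varphi_j]\ge0$. In the second case this holds because $\ell_{W_j}$ is not strictly concave between $f_j$ and $f_j'$.

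By (G2), $A_{W_j,\tilde f_j}\to A_{W,f}$ in cut norm, hence in operator norm. The limit operator is compact. So a weak limit $\varphi$ of the $\varphi_j$ satisfies
\[
\ip\varphi{A_{W,f}\varphi}\ge\max\Big(1,\int\sum_s\frac{\varphi_s^2}{f_s}\Big).
\]
Thus $\varphi\ne0$ and $f$ is degenerate, a contradiction.

(iii) By (G1), maximizers for $\tau_j\to\tau$ accumulate at maximizers for $\tau$. Openness follows from (ii). Taking $W_j=W$ in (ii) shows that there are finitely many best responses. By (i), $W$ has finitely many distinct rows up to a null set. By symmetry it is a step kernel.
\end{proof}

We now prove the estimates of Section \ref{estimates}.

\begin{proof}[Proof of Proposition \ref{mf}]
The left side is $\binom n2$ times the mean of
\[
Y=\tau\big((p^n_{a_ua_v})_{u<v}\big)+h(p^n_{a_1a_2}),
\]
where $a_1,\dots,a_m$ are the labels of vertices sampled without replacement. Under sampling with replacement, the mean is $\Phi(\alpha^n,p^n)$. In the latter scheme each given pair of vertices coincides with probability $1/n$, and multiple coincidences have probability $O(n^{-2})$. So the mean without replacement is
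\[
\Phi+\frac1n\sum_{u<v}\big(\Phi-\mathbb E_{u=v}Y\big)+O(n^{-2}),
\]
where under $\mathbb E_{u=v}$ the labels $a_u$ and $a_v$ are a single sample from $\alpha^n$. The sum over $u<v$ equals $2D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{mono}]
We use decoupling and Gaussian linearization, as in the proof of the Hanson--Wright inequality in \cite{RV}. Color $[n]$ independently and uniformly with colors in $[v]$. Let $M'$ be the part of $M$ in which $i_u$ has color $u$ for all $u$. Then $M$ is the average of $v^vM'$ over colorings. By Jensen's inequality, it suffices to bound $\bE[e^{\lambda M'}\one\{\cut\xi\le\delta\}]$ for each real $\lambda$, uniformly in the coloring.

The sum $M'$ is multilinear in independent submatrices $Y_e$ of the coordinates of $\xi$, one for each edge $e$ of $H$. Choose two edges $e,e'$, disjoint if $H$ is large. Write $M'=\ip{Y_e}{BY_{e'}}$, where the operator $B$ depends on the other submatrices. Keep the cut norm restriction only on these other submatrices, and condition on them.

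If $H$ is large, $B$ has at most $n^4$ entries, each at most $n^{-2}$ in absolute value. So $\|B\|_{\rm HS}\le1$. Moreover $\tr (BB^{\mathsf T})^2$ is a normalized sum over the graph formed by gluing four copies of $H-e-e'$ cyclically along the endpoints of $e$ and of $e'$. That graph is simple and has an edge, so (G2) gives $\|B\|_{\rm op}^4\le4\delta$. If $H$ is a triangle with third edge $e''$, then $B=n^{-1}I\otimes Y_{e''}$. In that case $\|B\|^2_{\rm HS}\le n$, and again $\|B\|_{\rm op}^4\le4\delta$.

Let $\gamma$ be a standard Gaussian vector. Two applications of Hoeffding's lemma give
\[
\bE e^{\lambda\ip{Y_e}{BY_{e'}}}\le\bE e^{\lambda^2|BY_{e'}|^2/2}
=\mathbb E_\gamma\bE e^{\lambda\ip\gamma{BY_{e'}}}
\le\det(I-\lambda^2BB^{\mathsf T})^{-1/2}.
\]
This is at most $\exp(\lambda^2\|B\|_{\rm HS}^2)$ once $\delta$ is so small that $\lambda^2\|B\|^2_{\rm op}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
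We reduce $R$ to a degree term and a triangle term, and compute their joint exponential moment by interpolation.

\emph{Step 1: reduction.}
Call a class $a$ \emph{macroscopic} if $\alpha_a>0$. For $\gamma=(\gamma_i)_{i\le n}$ with $\gamma_i\in(\R^S)^k$, let $\Pi\gamma$ be obtained by subtracting the class mean on each macroscopic class. Put $u=\Pi d/n$, so that $|u|^2\le Q/n$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For a small $\rho>0$ to be fixed in Step 2, define
\[
\omega_a(y)=\tfrac12\chi(y/\rho)\ip y{K_ay}.
\]

By multilinearity, $R$ is a linear combination, with bounded coefficients, of boundedly many monomials with at least two edges. Each of their graphs is a star, a triangle, a pair of disjoint edges, or large. The triangles contribute
\[
\Theta=\frac1n\sum_{i<j<l}J^n_{z_iz_jz_l}(\xi_{ij},\xi_{il},\xi_{jl}),
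\]
where $J^n\to J$. The summands are orthogonal, so $\bE\Theta^2=2nV+o(n)$. Set
\[
G=n\sum_i\omega_{z_i}(u_i)+\Theta,\qquad
Y=R-G+\frac n2\sum_a\alpha_a\tr(\Sigma_aK_a).
\]
We claim that on $E(\delta)$, for $\delta\le\rho/2$,
\begin{equation}\label{Y}
|Y|\le(C\delta+o(1))(Q+n)+C\sum_{M\text{ large}}|M|,
\end{equation}
where the sum has boundedly many terms.

Let $\iota_j$ embed $\R^S$ as component $z_j$ of $(\R^S)^k$. The two-stars contribute
\[
\frac1{2n}\sum_i\ip{d_i}{K^n_{z_i}d_i}-\frac1{2n}\sum_{i\ne j}\ip{\iota_j\xi_{ij}}{K^n_{z_i}\iota_j\xi_{ij}},
\]
where $K^n\to K$. Replacing $d$ by $\Pi d$ in the first term costs $O(|\mu|^2/n^2)$, and $\chi(u_i/\rho)=1$ on $E(\delta)$. For the second term, any function of the state $X_{ij}$ is affine in $\xi_{ij}$. So for a fixed matrix $A$,
\begin{equation}\label{diag}
\frac1n\sum_{i:z_i=a}\sum_j\ip{\iota_j\xi_{ij}}{A\iota_j\xi_{ij}}
=n\alpha_a\tr(A\Sigma_a)+O(n\cut\xi)+o(n).
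\end{equation}
By inclusion--exclusion over coincidences of indices, a star monomial with $q\ge3$ leaves is bounded by
\[
Cn^{1-q}\sum_i(|d_i|+\sqrt n)^q\le C(\delta+n^{-1/2})(Q+n).
\]
In the same way, a monomial of two disjoint edges is $O(|\mu|^2/n^2+Q/n+1)$. This proves \eqref{Y}.

\emph{Step 2: exponential moments.}
Define $(L\gamma)_{ij}=\gamma_i(z_j)+\overline{\gamma_j(z_i)}$. Then $\ip\gamma d=\sum_e\ip{(L\gamma)_e}{\xi_e}$ and $|L\gamma|^2\le2n|\gamma|^2$. Let $\Gamma$ be the block diagonal covariance matrix of $(\xi_e)$ under $\bP$. If $\Pi\gamma=\gamma$ and $\Pi\gamma'=\gamma'$, then
\begin{equation}\label{cov}
\ip{L\gamma}{\Gamma L\gamma'}=n\sum_i\ip{\gamma_i}{\Sigma_{z_i}\gamma_i'}+o(n)|\gamma||\gamma'|.
\end{equation}
Indeed, up to $O(|\gamma||\gamma'|)$, the cross terms are
\[
\sum_{a,b}\Big\langle\sum_{i:z_i=a}\gamma_i(b),\ \Gamma(p^n_{ab})\sum_{j:z_j=b}\overline{\gamma_j'(a)}\Big\rangle,
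\]
and a summand vanishes unless both classes have size $o(n)$. If all classes are macroscopic, the condition $\Pi\gamma'=\gamma'$ alone suffices.

Gaussian linearization and Hoeffding's lemma give the first bound below, for some $c>0$. A union bound over cuts gives the second, for every $\eta>0$:
\begin{equation}\label{basic}
\bE e^{cQ}\le e^{Cn},\qquad \bP(\cut\xi>\eta)\le e^{Cn-c\eta^2n^2}.
\end{equation}

By \eqref{stab}, there are $\epsilon>0$ and $\zeta>1$ such that $K_a\le\zeta^{-3}\hat\Sigma_a^{-1}$, where $\hat\Sigma_a=\Sigma_a+\epsilon I$. Let $\gamma_i$ be independent centered Gaussian vectors with covariances $(\zeta n\hat\Sigma_{z_i})^{-1}$. Put $\tilde\gamma_i=\gamma_i\one\{|\gamma_i|\le3\rho/\epsilon\}$. For large $n$, all $t\in[0,1]$ and all $y$,
\begin{equation}\label{HS}
\exp\big(\zeta^2tn\,\omega_{z_i}(y)\big)\le2\,\mathbb E_\gamma e^{n\ip{\tilde\gamma_i}y}.
\end{equation}
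For $|y|>2\rho$ this is Jensen's inequality. For $|y|\le2\rho$, the untruncated expectation dominates the left side. The tilted Gaussian has mean of norm at most $2\rho/\epsilon$ and covariance $O(1/n)$, so truncation loses at most half of its mass.

Apply \eqref{HS} with $y=u_i$, multiply over $i$, and take the $\bP$-expectation. The exponent on the right is $\ip{L\Pi\tilde\gamma}\xi$. It is a sum of independent centered terms of size $O(\rho)$, so its log moment generating function is at most $\frac12(1+C\rho)$ times its variance. By \eqref{cov}, and because centering decreases the quadratic form on each class, this variance is at most $n\sum_i\ip{\gamma_i}{\hat\Sigma_{z_i}\gamma_i}$ for large $n$. Fix $\rho$ with $1+C\rho<\zeta$. The Gaussian integrals then converge, and
\begin{equation}\label{UI}
\bE\exp\Big(\zeta^2tn\sum_i\omega_{z_i}(u_i)\Big)\le e^{Cn},\qquad
\bE\exp\big(\zeta^2tn\,\omega_{z_i}(d_i/n)\big)\le C.
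\end{equation}
The second bound is the same argument for one row. By H\"older's inequality and Proposition \ref{mono}, we can fix $\delta_0>0$ such that
\begin{equation}\label{UI2}
\bE\big[e^{\zeta tG}\one\{\cut\xi\le\delta_0\}\big]\le e^{Cn}.
\end{equation}

\emph{Step 3: the interpolating measures.}
Let $\mathcal Z(t)=\bE[e^{tG}\one\{\cut\xi\le\delta_0\}]$, and let $\bP_t$ be the corresponding tilted probability measure. All estimates below are uniform in $t\in[0,1]$. Since $\bE|G|\le Cn$, we have $\mathcal Z(t)\ge e^{-Cn}$. So by \eqref{UI2}, every event $A$ satisfies
\[
\bP_t(A)\le e^{Cn}\bP(A)^{1-1/\zeta}.
\]
By Proposition \ref{mono} and \eqref{basic}, if $M$ is large and $\eta>0$, then $\bP(|M|>\eta n)$ decays faster than any exponential in $n$. Therefore, for large $n$,
\begin{equation}\label{apriori}
\bP_t(\cut\xi>\eta)\le e^{-c(\eta)n^2},\qquad \bE_tQ^2\le Cn^2,\qquad \bE_t|M|=o(n).
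\end{equation}

We also have, for every $\varepsilon>0$ and large $n$,
\begin{equation}\label{rows}
\bP_t\big(\max_i|d_i|>\varepsilon n\big)\le e^{-c(\varepsilon)n}.
\end{equation}
To see this, fix $i$. Let $\xi'$ and $u'$ be obtained by setting $\xi$ to zero on the dyads at $i$. Condition on $\xi'$, and suppose $\cut{\xi'}\le\eta<\delta_0/2$. Then $\sum_j|u_j'|\le C\eta n$. Also $u_j-u_j'=O(1/n)$ for $j\ne i$, and $u_i=d_i/n+O(\eta+1/n)$. By (G2), the triangles through $i$ contribute $O(\eta n)$. Since $|\nabla\omega_a(y)|\le C|y|$,
\[
G=(\text{a function of }\xi')+n\,\omega_{z_i}(d_i/n)+O(\eta n+1).
\]
Apply H\"older's inequality and \eqref{UI} to the numerator of the conditional probability of $|d_i|>\varepsilon n$, and Jensen's inequality to its denominator. That probability is then at most $Ce^{C\eta n}\bP(|d_i|>\varepsilon n)^{1-1/\zeta}$. Taking $\eta$ small in terms of $\varepsilon$ proves \eqref{rows}.

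\emph{Step 4: integration by parts.}
We use the conditional mean of one dyad, in the spirit of \cite{Chatterjee}. The gradient of $G$ is $\nabla G=Lg+\theta$, where
\[
g=\Pi\big(\nabla\omega_{z_i}(u_i)\big)_i,\qquad
\theta_{ij}=\frac1n\sum_lJ^n_{z_iz_jz_l}(\,\cdot\,,\xi_{il},\xi_{jl}).
\]
We have $|Lg|^2\le CQ$ and $\max_e|(Lg)_e|\le C\max_i|d_i|/n$. Expanding the square bounds $|\theta|^2$ by $Cn$ plus a combination of $C_4$-monomials. For numbers $|y_l|\le1$,
\[
\Big(\sum_ly_l\Big)^4=\sum_{\text{distinct}}y_{l_1}y_{l_2}y_{l_3}y_{l_4}+O\Big(n\Big(\sum_ly_l\Big)^2+n^2\Big).
\]
So $\sum_e|\theta_e|^4$ is bounded by a constant plus a combination of $K_{2,4}$-monomials and $C_4$-monomials. Both graphs are large. By \eqref{apriori} and \eqref{rows},
\begin{equation}\label{grad}
\bE_t\big(|Lg|^2+|\theta|^2\big)\le Cn,\qquad \bE_t\sum_e|\nabla_eG|^4=o(n).
\end{equation}

The second derivatives of $G$ in a single $\xi_e$ are $O(1/n)$. Hence, when $\cut\xi\le\delta_0/2$,
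\[
\bE_t[\xi_e\mid\text{other dyads}]=t\,(\Gamma\nabla G)_e+O\big(|\nabla_eG|^2+1/n\big).
\]
Let $\phi=(\phi_e)$ be polynomially bounded, with $\phi_e$ not depending on $\xi_e$ and $\bE_t|\phi|^2\le Cn$. By \eqref{apriori}, \eqref{grad} and the Cauchy--Schwarz inequality,
\begin{equation}\label{IBP}
\bE_t\ip\phi\xi=t\,\bE_t\ip\phi{\Gamma(Lg+\theta)}+o(n).
\end{equation}

The two parts of the gradient are asymptotically orthogonal. Indeed,
\[
\sum_{j\ne i:\,z_j=b}\theta_{ij}=\frac1n\sum_lJ^n_{z_ibz_l}\big(\,\cdot\,,\xi_{il},\overline{d_l(b)}\big)+O(1).
\]
By the operator norm bound in (G2), this vector, indexed by $i$, has norm at most $C(\cut\xi^{1/4}\sqrt{nQ}+\sqrt n)$. Thus for any random $\gamma$,
\begin{equation}\label{orth}
\bE_t|\gamma|^2\le C\quad\Longrightarrow\quad\bE_t|\ip{L\gamma}{\Gamma\theta}|=o(n).
\end{equation}
We now apply \eqref{IBP} three times.

\emph{Triangles.} Take $\phi=\theta$, so that $\ip\phi\xi=3\Theta$. In $\ip\theta{\Gamma\theta}$, the terms with two different third vertices are $C_4$-monomials. The other terms form $n^{-2}$ times a sum over $i,j,l$ of bounded functions of $X_{il}$, $X_{jl}$ and the labels. By (G2), they differ by $O(n\cut\xi+1)$ from their $\bP$-mean, which is $3\bE\Theta^2$. With \eqref{orth} this gives
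\begin{equation}\label{tri}
\bE_t\Theta=2tnV+o(n).
\end{equation}

\emph{Degrees.} Fix a class $a$ and a matrix $A$, and put $\gamma_i=Au_i\one\{z_i=a\}$. Then $\Pi\gamma=\gamma$, and $\ip{L\gamma}\xi=n\sum_{z_i=a}\ip{Au_i}{u_i}$. Let $\phi_e$ be $(L\gamma)_e$ evaluated with $\xi_e=0$. Setting $\xi_{ij}$ to zero subtracts $\iota_j\xi_{ij}/n+O(n^{-2})$ from $u_i$. So $|L\gamma-\phi|=O(1)$, and $\ip{L\gamma-\phi}\xi$ is the left side of \eqref{diag} up to $O(1)$.

By \eqref{rows}, $g_i=K_{z_i}u_i$ for all $i$ outside an event of exponentially small probability. Put $U_a=\bE_t\sum_{z_i=a}u_iu_i^{\mathsf T}$. Since $A$ is arbitrary, \eqref{IBP}, \eqref{cov} and \eqref{orth} give
\[
U_a=\alpha_a\Sigma_a+t\Sigma_aK_aU_a+o(1).
\]
By \eqref{stab} we can solve for $U_a$, and we obtain
\begin{equation}\label{deg}
\bE_t\,n\sum_i\omega_{z_i}(u_i)=\frac n2\sum_a\alpha_a\tr\big(K_a(I-t\Sigma_aK_a)^{-1}\Sigma_a\big)+o(n).
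\end{equation}

\emph{Block sums.} Suppose all classes are macroscopic. Take $\gamma_i=\mu_{z_i}/n^2$, and define $\phi$ as before. Then $|\gamma|^2\le Q/n$, $\ip{L\gamma}\xi=|\mu|^2/n^2$, and $(L\gamma-\phi)_e=O(n^{-2})$. With $\gamma'=g$, the main term of \eqref{cov} vanishes, because $\gamma$ is constant and $g$ is centered on each class. Hence
\begin{equation}\label{mu}
\bE_t|\mu|^2=o(n^3).
\end{equation}

\emph{Step 5: conclusion.}
We have $\mathcal Z(0)\to1$ and $(\log\mathcal Z)'(t)=\bE_tG$. Integrating \eqref{tri} and \eqref{deg} gives
\[
\log\mathcal Z(1)=nV-\frac n2\sum_a\alpha_a\log\det(I-\Sigma_aK_a)+o(n).
\]
Therefore
\[
\bE[e^R\one_{E(\delta_n)}]=e^{n\Lambda+o(n)}\,\bE_1[e^Y\one_{E(\delta_n)}].
\]
By \eqref{Y}, \eqref{basic}, Proposition \ref{mono} and H\"older's inequality, $\bE[e^{\lambda|Y|}\one_{E(\delta_n)}]\le e^{o(n)}$ for every fixed $\lambda$. So \eqref{UI2} gives $\bE_1[e^{\lambda Y}\one_{E(\delta_n)}]\le e^{Cn+o(n)}$, with $C$ independent of $\lambda$. Jensen's inequality gives $\bE_1[e^Y\one_{E(\delta_n)}]\le e^{Cn/\lambda+o(n)}$. Letting $\lambda\to\infty$ proves the upper bound.

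If all $\alpha_a>0$, then \eqref{apriori}, \eqref{rows} and \eqref{mu} show that $\bP_1(E(\delta_n))\to1$ when $\delta_n\to0$ slowly enough. By \eqref{Y} and \eqref{apriori}, $Y/n\to0$ in $\bP_1$-probability. This gives the lower bound.
\end{proof}

It remains to prove the theorems of Section \ref{results}. We start with Theorem \ref{degenerate}, whose bound is used in the proof of Theorem \ref{main}.

\begin{proof}[Proof of Theorem \ref{degenerate}]
Put $f_x=W(x,\cdot)$, which is a best response for almost every $x$. The null vectors of $\ell_W''(f_x)$ are the solutions of $\varphi=\Gamma(f_x)A_{W,f_x}\varphi$. The kernel of $A_{W,f_x}$ is bounded and depends measurably on $x$. So the nullity $\kappa(x)$ is bounded, and there is a measurable choice of orthonormal bases $\varphi_{x,1},\dots,\varphi_{x,\kappa(x)}$ that is uniformly bounded in $L^\infty$.

Give the vertices independent uniform positions $x_i$ and independent variables $\sigma_{i,l}$ uniform on $[-1,1]$. Put $\varphi_i=\sum_{l\le\kappa(x_i)}\sigma_{i,l}\varphi_{x_i,l}$ and $\delta=n^{-1/4}$. Given these data, sample the dyads independently with laws
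\[
W(x_i,x_j)+\delta\varphi_i(x_j)+\delta\,\overline{\varphi_j(x_i)}.
\]
These are probability vectors for large $n$, by Proposition \ref{br}(i). Let $\Phi_\delta$ be the value of $\Phi$ for this kernel on the enlarged space of positions. It is smooth and even in $\delta$. In its $\delta^2$ coefficient, the products involving the variables $\sigma$ of two different vertices have mean zero. What remains is $\mathbb E\,\ell_W''(f_{x_1})[\varphi_1,\varphi_1]=0$. Thus $\Phi_\delta\ge\psi-C/n$.

The entropy of $X$ is at least its entropy given $x$. The latter is its entropy given $(x,\sigma)$ plus the conditional mutual information $I(\sigma;X\mid x)$. The Gibbs variational principle therefore gives
\[
\log Z_n\ge\binom n2\Phi_\delta+I(\sigma;X\mid x)-n\max|F|.
\]
For $l\le\kappa(x_i)$, estimate $\sigma_{i,l}$ by
\[
\frac1{\delta(n-1)}\sum_{j\ne i}\ip{X_{ij}-W(x_i,x_j)}{\varphi_{x_i,l}(x_j)}.
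\]
Given $x_i$ and $\sigma_i$, the summands are independent and bounded, with mean $\delta\sigma_{i,l}$. So the mean square error is at most $Cn^{-1/2}$. Since Gaussian laws maximize entropy at a given variance,
\[
I(\sigma_{i,l};X\mid x)\ge\tfrac14\,\mathbb P(\kappa(x_i)\ge l)\log n-C.
\]
The $\sigma_{i,l}$ are independent given $x$, so $I(\sigma;X\mid x)$ is at least the sum of these quantities over $i\le n$ and $l\le\sup_x\kappa(x)$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The maximizers are step kernels by Proposition \ref{br}. Write $h(\alpha)=-\sum_a\alpha_a\log\alpha_a$.

\emph{Lower bound.} Let $W\in\mathcal M$ have reduced structure $(\alpha,p)$. Choose proportions $\alpha^n=\alpha+O(1/n)$ and a labeling $z$ with these proportions, and put $p^n=p$. Since $\alpha$ is an interior maximizer of $\Phi(\cdot,p)$, we have $\Phi(\alpha^n,p)=\psi+O(n^{-2})$. By Proposition \ref{mf},
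\[
e^{\Hn(X)}=\bP(X)\exp\Big(\binom n2\psi+nD+\sum_e\ip{\nabla_e\Hn(p_z)-\log p_e}{\xi_e}+R+O(1)\Big).
\]
The coefficient of $\xi_e$ depends only on the labels $a,b$ of $e$, and equals $\binom m2\tau_{ab}-\log p_{ab}+O(1/n)$. By \eqref{EL}, it is a multiple of $(1,\dots,1)$ up to $O(1/n)$. So the linear term is $O(|\mu|/n)$, which is $o(n)$ on $E(\delta_n)$. On that event we also have $F(X)=F(W)+o(1)$.

By Proposition \ref{key}, the configurations in $E(\delta_n)$ have total weight
\[
\exp\Big(\binom n2\psi+n\big(D+\Lambda+F(W)\big)+o(n)\Big).
\]
There are $e^{nh(\alpha)+o(n)}$ choices of $z$. By (U), each configuration is counted at most $e^{o(n)}$ times. Hence
\begin{equation}\label{lower}
\liminf_{n\to\infty}\frac1n\Big(\log Z_n-\binom n2\psi\Big)\ge\Xi(W)+F(W).
\end{equation}

\emph{Upper bound.} Pass to a subsequence along which the quantity in \eqref{lower} tends to its upper limit and the laws of $X$ converge weakly. By (G4) and Theorem \ref{degenerate}, the limit law is supported on $\mathcal M$. Fix $W$ in its support, with reduced structure $(\alpha,p)$ on $[k]$. There is a sequence $\delta_n\to0$ such that the event $B_n=\{\delta_\square(X,W)\le\delta_n\}$ has probability at least $1/n$.

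By Jensen's inequality, the best responses to $W$ are constant on its blocks. List them as $f_1,\dots,f_{k'}$, with the rows of $W$ first. We show that on most of $B_n$ the row of \emph{every} vertex is close to one of them. Conditioning on all dyads outside one row is used similarly in \cite{BNN,LSSX,MZ}.

Fix $i$, and let $X^{(i)}$ be $X$ with the dyads at $i$ reset to a fixed state. On $B_n$ it has an $o(1)$-labeling, by (G3). Choose such a labeling as a function of $X^{(i)}$, and condition on $X^{(i)}$. Let $f$ be the row whose value on block $b$ is the empirical law of $X_{ij}$ over the vertices $j$ with label $b$.

By (G2), the terms of $\Hn$ involving $i$ equal $nr_W(f)+o(n)$, uniformly in the dyads at $i$. By uniform continuity, $nF$ varies by $o(n)$ as these dyads vary. There are polynomially many possible $f$, and each arises in $\exp(n\int h(f)+o(n))$ ways. So the conditional weight of $f$ is $\exp(n\ell_W(f)+o(n))$. For each $\varepsilon>0$, the conditional probability that $f$ is farther than $\varepsilon$ from all of $f_1,\dots,f_{k'}$ is therefore exponentially small.

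Take a union bound over $i$ and let $\varepsilon\to0$ slowly. We obtain an event $B'_n\subset B_n$ of probability at least $1/(2n)$ on which every row is within $o(1)$ of a best response. Permutations preserving $(\alpha,p)$ permute the best responses. So by (U), this statement holds with all rows computed from a single $o(1)$-labeling $z^0$ of $X$.

Let $z_i\in[k']$ be the index of the best response nearest to the row of $i$. Since $\cut{X-p_{z^0}}=o(1)$, we have $z_i=z_i^0$ for all but $o(n)$ vertices. Extend the block structure by setting $\alpha_a=0$ and $p_{ab}=\overline{p_{ba}}=f_a(b)$ for $b\le k<a$. Then $z$ has proportions $\alpha+o(1)$. Let $p^n_{ab}$ be the empirical law of $X_{ij}$ over the ordered pairs with labels $a,b$. If there are no such pairs, take $p_{ab}$ where it is defined and the uniform vector otherwise.

As $X$ ranges over $B_n'$, the pair $(z,p^n)$ takes at most $e^{nh(\alpha)+o(n)}$ values. For each $n$, fix the value with the greatest total weight. We have $p^n_{ab}\to p_{ab}$ if $\min(a,b)\le k$. Along a further subsequence the other entries converge too, and we define $p_{ab}$ to be their limits. All the $f_a$ are nondegenerate, so \eqref{stab} holds for every $a\in[k']$.

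Every $X\in B_n'$ with the chosen value has $\mu=0$, and lies in $E(\delta_n')$ for some sequence $\delta'_n\to0$. Since $\mu=0$, the linear term in the definition of $R$ vanishes, and $\bP(X)=\exp(-\sum_eh(p_e^n))$. Therefore
\[
Z_n\le\exp\Big(nh(\alpha)+nF(W)+\Hn(p_z^n)+\sum_eh(p_e^n)+o(n)\Big)\,\bE\big[e^R\one_{E(\delta_n')}\big].
\]
Now apply Propositions \ref{mf} and \ref{key}, and the inequality $\Phi(\alpha^n,p^n)\le\psi$. Types of mass zero contribute nothing to $D$ or $\Lambda$. So the upper limit is at most $\Xi(W)+F(W)$. With \eqref{lower}, this proves the expansion, and shows that $\Xi+F$ attains its supremum on $\mathcal M$ for every continuous $F$.

\emph{Large deviations.} The set $\mathcal M$ is compact. Suppose the upper semicontinuous envelope $\Xi^*$ of $\Xi$ exceeded $\Xi$ at some $W\in\mathcal M$. Choose a continuous function $F$ of the distance to $W$ such that $\Xi^*+F$ is maximized only at $W$. Then $\Xi+F$ would not attain its supremum. So $\Xi$ is upper semicontinuous. The expansion, applied to $F+F'$ for all continuous $F'$, is now the Laplace principle with the stated rate function. This is equivalent to the large deviation principle \cite[Section 1.2]{DE}.
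\end{proof}

\begin{proof}[Proof of Theorem \ref{ferro}]
If two arcs of an oriented graph have different tails, then one of these tails does not lie on the other arc. The same is true of heads.

Let $w(x,y)$ be the probability of the arc $x\to y$ under $W$. Subadditivity of entropy and the arithmetic--geometric mean inequality give
\[
\Phi(W)\le2\sum_H\beta_Ht(H,w)+2\iint h(w)\le2\iint\ell(w)\le2\max\ell.
\]
The kernels in the statement attain this bound. Conversely, equality forces the two arcs of a dyad to be independent, and the values of $w$ on the arcs of each $H$ to agree almost surely. By the first paragraph, $w$ then depends on neither argument. This identifies the maximizers.

Fix a maximizer, with density $x_0\in(0,1)$. Let $f$ be a row with mean out-density $x$ and mean in-density $y$. Let $f_{x,y}$ be the constant row with independent arcs and the same densities. By Pinsker's inequality,
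\[
\int h(f)\le h(x)+h(y)-\tfrac12\|f-f_{x,y}\|_2^2.
\]
Write $d_v^+$ and $d_v^-$ for the out-degree and in-degree of a vertex $v$ of $H$. Up to a constant,
\begin{align*}
r_W(f)&=\sum_H\beta_H\sum_{v\in V(H)}x^{d_v^+}y^{d_v^-}x_0^{e(H)-d_v^+-d_v^-}\\
&\le\sum_H\beta_H\big[x^{e(H)}+y^{e(H)}+(|V(H)|-2)x_0^{e(H)}\big].
\end{align*}
This is again the arithmetic--geometric mean inequality, with equality at $x=y=x_0$. By the first paragraph, some vertex of some $H$ has $d_v^+>0$ and $d_v^++d_v^-<e(H)$. Its term contributes a deficit of at least $c(x-x_0)^2$. Likewise some vertex contributes at least $c(y-x_0)^2$. Since $\ell(x),\ell(y)\le\ell(x_0)$, we conclude that
\[
\ell_W(f)\le\ell_W(f_{x_0,x_0})-c'\|f-f_{x_0,x_0}\|_2^2
\]
for some $c'>0$. So the best response is unique and nondegenerate.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hidden}]
\emph{The maximizers on a line.} Write the edge probability as $(1+U)/2$, and let $d(x)=\int U(x,y)dy$. Put
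\[
e=\int d,\qquad s=\int d^2,\qquad \pi=\ip d{Ud},\qquad c=\tr U^4,\qquad v=\iint U^2.
\]
Then $e^2\le s$ and $|\pi|\le s$. Also $c\le v^2$, with equality only if $U$ has rank at most one. Expanding the densities gives
\begin{gather*}
2t(K_2)=1+e,\qquad 8t(P)=1+3e+2s+e^2+\pi,\\
16t(C_4)=1+4e+4s+2e^2+4\pi+c.
\end{gather*}
On the line $\beta=\beta^0+\varepsilon(-3,4,0)$ with $|\varepsilon|\le1$, we get
\[
T=5-\varepsilon-4s-2e^2+c+\frac\varepsilon2(2s+e^2+\pi)\le5-\varepsilon-2s+c,
\]
with equality when $s=0$.

The entropy is $h(\frac{1+U}2)=\log2-j(U^2)$, where $j(v)=\sum_{l\ge1}v^l/(2l(2l-1))$. Since $j''\ge\frac16$,
\begin{equation}\label{deficit}
\Phi\le5-\varepsilon+\log2+\big(v^2-j(v)\big)-2s-(v^2-c)-\frac1{12}\iint(U^2-v)^2.
\end{equation}
The function $v^2-j(v)$ vanishes at $0$ and equals $1-\log2>0$ at $1$. Its derivative is strictly concave, is negative at $0$, and tends to $-\infty$ at $1$. So it has a unique maximizer $v_*\in(0,1)$, where its second derivative is negative. Put $u=\sqrt{v_*}$. The equation $j'(v_*)=2v_*$ reads
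\begin{equation}\label{u}
\operatorname{artanh}u=4u^3.
\end{equation}
By \eqref{deficit}, the maximizers are exactly $U(x,y)=\pm u\,\sigma(x)\sigma(y)$, where $\sigma$ takes the values $\pm1$ and has mean zero.

\emph{Vertex stability.} Let $\beta=\beta^0$, and let $W$ be either maximizer. Write a row as $(1+g)/2$, and put $g_0=\int g$ and $g_1=\int g\sigma$. Up to a constant,
\[
\ell_W=-2g_0^2+2v_*g_1^2-\int j(g^2)\le2v_*g_1^2-j(g_1^2)-\tfrac12\|g-g_1\sigma\|_2^2,
\]
by Jensen's inequality and $j'\ge\frac12$. Equality holds for $g=g_1\sigma$. So the best responses are $g=\pm u\sigma$, and both are nondegenerate.

\emph{Nearby parameters.} By (G1) and Proposition \ref{br}, for $\beta$ near $\beta^0$ the model is vertex-stable, and every maximizer has at most two best responses and is close to a maximizer at $\beta^0$. It is therefore a two-block kernel whose parameters $(\alpha_1,U_{11},U_{12},U_{22})$ are close to $(\frac12,\pm u,\mp u,\pm u)$.

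At $\beta^0$, the Hessian of $\Phi$ in these four parameters is negative definite. Indeed, in \eqref{deficit} the terms $v^2-j(v)$ and $\iint(U^2-v)^2$ control the $U_{ab}$ quadratically, and then $s$ controls $\alpha_1$. By the implicit function theorem, there is a unique critical point near each of the two points, and it is analytic in $\beta$. By uniqueness it is invariant under exchange of the blocks, so $\alpha_1=\frac12$ and $U_{11}=U_{22}$.

For such a kernel, interchanging the densities within and between blocks preserves the entropy. It also preserves the density of every bipartite graph, as one sees by switching the types of the vertices on one side. So this interchange maps maximizers to maximizers, and both critical points are maximizers. This proves (i) and (ii).

\emph{Selection.} Switching the types of the non-root vertices on the side of the root shows that $r_{W^+}=r_{W^-}$. The two kernels also have the same two rows. Hence their determinant and trace terms agree. Both have $V=0$, because none of the three graphs contains a triangle. Both have the same value of $\sum\alpha_a\alpha_b\Psi_{ab}$. It remains to compare $\sum_a\alpha_a\Psi_{aa}$.

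Take $m=4$, adding isolated vertices to $K_2$. Then $\binom m2\sum_a\alpha_a\tau_{aa}(p_{aa})$ is a sum over the three graphs, weighted by their coefficients, and over pairs of vertices. Each summand is the density of the graph when the pair shares a single type. There are three kinds of pairs.
\begin{itemize}
\item Pairs on the same side, or containing an isolated vertex, contribute equally for $W^+$ and $W^-$, by switching.
\item Adjacent pairs contribute $p_\pm\log\frac{p_\pm}{1-p_\pm}$ in total, by \eqref{EL}. Added to $h(p_\pm)$, this gives $-\log(1-p_\pm)$.
\item The two ends of $P$ contribute $\beta_2t(K_3,W^\pm)$.
\end{itemize}
Since
\[
t(K_3,W^\pm)=\Big(\frac{p_++p_-}2\Big)^3\pm\Big(\frac{p_+-p_-}2\Big)^3,
\]
we obtain $\Xi(W^+)-\Xi(W^-)=\Delta(\beta)$.

On the line considered above, $p_\pm=(1\pm u)/2$ and $\beta_2=-32+4\varepsilon$. By \eqref{u},
\[
\Delta=-\operatorname{artanh}u+4u^3-\frac{\varepsilon u^3}2=-\frac{\varepsilon u^3}2.
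\]
So $\Delta$ vanishes at $\beta^0$, and its gradient is nonzero near $\beta^0$. The rest of (iii) follows from Theorem \ref{main}.
\end{proof}

\end{document}
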